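# An Energy Analysis of Stochastic Gradient Descent with Stale Sampling Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) with loss-based adaptive sampling, in which an example's weight is updated only when that example is drawn. The weights are typically an epoch out of date, and their divergence from uniform sampling can grow linearly in time, which makes existing PAC-Bayesian bounds vacuous. We show that, for convex Lipschitz objectives, the algorithm nonetheless minimizes a tilted version of the risk. After $T$ iterations on $n$ examples, with $n\ln n\lesssim T\le n^2$, its excess tilted risk on unseen data is $\tilde O(T^{-1/4})$ in any dimension. This matches the worst-case rate of multi-pass SGD with uniform sampling. The result allows any update amplitude if the weights forget their past quickly enough, and any amplitude and memory if $T\gtrsim n^{4/3}$. Our proof rests on an energy function in which the effects of stale weights cancel. In contrast, recomputing every weight once per epoch can fail at the same step size, even in one dimension.

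## 1 Introduction

Many training procedures revisit difficult examples more often than easy ones. The inexpensive way to do so is to store one weight per example, sample in proportion to the weights, and update a weight only when its example is drawn. Versions of this scheme appear in prioritized experience replay [16], online batch selection [13] and hardness weighted sampling [5]. London [12] derived one from a PAC-Bayesian analysis of SGD and observed that it can improve test accuracy. Two obstacles stand in the way of a risk guarantee. First, the sampling distribution depends on the data, so the usual stability arguments [2, 8] do not apply. PAC-Bayesian bounds [12, 20, 21] allow this dependence, but charge for it at every iteration. Second, the weights are *stale*: with $n$ examples, a typical weight was computed about $n$ iterations ago, for a hypothesis that may be far from the current one.

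In this paper, we overcome both obstacles for convex Lipschitz objectives, without smoothness, strong convexity or dependence on the dimension. We prove that London's algorithm, with loss-based utilities and no importance correction, minimizes a tilted risk. If the weights have short memory, it reaches empirical accuracy $\epsilon$ in $O(n\ln(1/\epsilon)+\epsilon^{-4})$ iterations. On a large dataset, logarithmically many epochs therefore suffice. Our main theorem bounds the excess tilted risk on unseen data by
$$\tilde O\Big(\eta\sqrt T+\frac1{\eta T}\Big)$$
for step sizes $\eta\le T^{-3/4}$ and $n\ln n\lesssim T\le n^2$. This expression is known to be tight already for uniform sampling [19]. To our knowledge, it is the first dimension-free risk bound for the algorithm that vanishes when the amplitude of the weight updates is held fixed and training runs for many epochs. It also shows that adaptive sampling can reduce classification error, much as boosting does.

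The main idea is that stale weights act as a form of momentum. They can make the hypothesis oscillate, but there is an energy that the oscillations cannot increase and that weight updates dissipate. This depends on how the weights are refreshed, and not merely on their age: we show that refreshing all of them once per epoch can prevent convergence. The energy argument bounds the total staleness of a run by $\tilde O(n)$, even when the run has $n^2$ iterations. We then bound the generalization error in terms of total staleness.

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$, with $n\ge2$, be drawn independently from a distribution, $\mathbb D$. A hypothesis, $h\in\mathcal H$, is trained with an *objective*, $F(h,z)$, and evaluated with a *loss*, $L(h,z)$. Its risk and empirical risk are $R(h)=\mathbb E_{z\sim\mathbb D}L(h,z)$ and $\hat R(h)=\frac1n\sum_jL(h,z_j)$. Sampling is guided by a *utility*, $u(F(h,z))$. The following is in force throughout, and all functions are taken to be measurable.

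**Assumption 1.** The class $\mathcal H\subset\mathbb R^d$ is compact and convex, with diameter at most 1. For each $z$, the objective $F(\cdot,z)$ is convex, takes values in $[0,1]$, and has a subgradient $\nabla F(h,z)$ of norm at most 1 at every $h\in\mathcal H$. The loss $L(\cdot,z)$ is 1-Lipschitz, with values in $[0,1]$. The function $u:[0,1]\to[0,1]$ is nondecreasing and Lipschitz, with $u(0)=0$.

Algorithm 1 is the algorithm of [12] with projected subgradient updates. We write $\Pi$ for the projection onto $\mathcal H$, and $q_t$ for the weight vector after iteration $t$.

> **Algorithm 1** (Adaptive sampling SGD [12])
>
> *Input:* a fixed $h_0\in\mathcal H$, step size $\eta>0$, amplitude $\alpha\ge0$ and decay $\tau\in[0,1)$.
>
> Set $q_0=(1,\dots,1)$. For $t=1,\dots,T$:
>
> 1. Draw $i_t\in\{1,\dots,n\}$ with probabilities proportional to $q_{t-1}$.
> 2. Set $h_t=\Pi\big(h_{t-1}-\eta\nabla F(h_{t-1},z_{i_t})\big)$.
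> 3. Set $q_{t,i_t}=q_{t-1,i_t}^{\tau}\exp\big(\alpha\,u(F(h_t,z_{i_t}))\big)$, and keep the other weights.

The assumption covers the loss utility, $u(x)=x$. It also covers the $L_1$ utility of [12], which for a cross-entropy objective is $u(x)=1-e^{-x}$, up to rescaling. We allow $\tau=0$, which overwrites the stored weight as in prioritized replay. Our proofs apply unchanged if step 3 evaluates $F$ at $h_{t-1}$.

Given $S$, the algorithm induces a *posterior*, $\mathbb Q$, on index sequences. Expectations without a subscript are over the algorithm's randomness, with $S$ fixed. The generalization error at iteration $t$ is
$$G_t(S,\mathbb Q)=\mathbb E\big[R(h_t)-\hat R(h_t)\big].$$
We let $\bar h$ denote the average of $h_t$ over $\mathcal T=\{t:T/2<t\le T\}$.

If an example's objective value were held at $x$, its weight would tend to $\varphi(x)$, where
$$\varphi(x)=\exp\Big(\frac{\alpha\,u(x)}{1-\tau}\Big),\qquad \Phi(x)=\int_0^x\varphi(s)\,ds,\qquad \kappa=\varphi(1).$$
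All weights lie in $[1,\kappa]$. We define the *tilted risk* and its empirical version by
$$R_\Phi(h)=\mathbb E_{z\sim\mathbb D}\,\Phi(F(h,z)),\qquad \hat R_\Phi(h)=\frac1n\sum_{j=1}^n\Phi(F(h,z_j)).$$
Both are convex. When $\alpha=0$, sampling is uniform and $\Phi(x)=x$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$, $\tau$ and the Lipschitz constant of $u$. The notation $\tilde O$ hides such constants and logarithmic factors.

### 2.1 Relationship to Prior Analyses

London's bounds [12] depend on the divergence of $\mathbb Q$ from a uniform prior, $\mathbb P$. For strongly convex objectives, they are of order at least $\sqrt{\mathrm{KL}(\mathbb Q\|\mathbb P)/n}$. Zhou, Lei and Kabán [20, 21] removed the need for strong convexity and smoothness, but their bounds also grow with this divergence. For Algorithm 1, the divergence can be of order $T$. This happens, for instance, when $\kappa>1$ and half of the examples have objective value 0 while the rest have value 1. The bounds then say nothing after a constant number of epochs.

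It is known that sampling according to *current* losses amounts to changing the objective [7, 9]. For $u(x)=x$, the resulting objective is that of tilted empirical risk minimization [10]. Fidon et al. [5] make the corresponding connection to robust optimization, and handle stale losses in over-parameterized networks as a perturbation of current ones. Perturbation arguments for delayed information, such as [18], use step sizes inversely proportional to the delay, which here means $\eta=O(1/n)$. The usual optimization term, $1/(\eta T)$, then calls for order $1/\epsilon$ epochs. Our analysis allows $\eta n\to\infty$, so the hypothesis may cross the domain many times between two updates of the same weight.

## 3 Staleness

In this section, we compare the stored weights with the weights that the current hypothesis would assign. Proofs are deferred to Appendix A.

### 3.1 Measures of Staleness

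**Definition 1 (Total Staleness).** The total staleness of a run on $S$ is
$$\Delta(S)=\sum_{t=0}^{T-1}\mathbb E\Big[\frac1n\sum_{j=1}^n\big|q_{t,j}-\varphi(F(h_t,z_j))\big|\Big].$$

We control this quantity through two potentials. Write the weight update as $\Psi(q,x)=q^\tau\varphi(x)^{1-\tau}$.

**Definition 2 (Potentials).** For $q\in[1,\kappa]$ and $x\in[0,1]$, choose $y$ with $\varphi(y)=q$, and let
$$B(q,x)=\int_y^x\big(\varphi(s)-q\big)\,ds,\qquad W(q,x)=q\int_y^x\big(\Psi(q,s)-q\big)\,ds.$$

Both are nonnegative and independent of the choice of $y$, and both vanish when $q=\varphi(x)$. The first is a Bregman divergence of $\Phi$. The second includes the factor $q$, which is proportional to the rate at which the weight is refreshed.

The role of this factor is easiest to see in an informal continuous-time model, which we use only for motivation. Take $\tau=0$ and smooth objectives $f_j=F(\cdot,z_j)$. Let the hypothesis move with velocity $-\eta n\,p$, where $p=\frac1n\sum_jq_j\nabla f_j(h)$, and let weight $j$ be refreshed at rate $q_j$. Consider the energy
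$$\mathcal E=\frac{\eta n}2\|p\|^2+\frac1n\sum_{j=1}^nW(q_j,f_j(h)).$$
To first order in $1/n$, refreshing the weights changes the first term at the rate
$$\eta n\,\Big\langle p,\ \frac1n\sum_jq_j\big(\varphi(f_j(h))-q_j\big)\nabla f_j(h)\Big\rangle.$$
Moving the hypothesis changes the second term at exactly the opposite rate. The two remaining effects are dissipative: motion decreases the first term by convexity, and refreshing decreases the second. The cancellation holds however large $\eta n$ is. The energy resembles that of inertial dynamics with Hessian-driven damping [1], although Algorithm 1 has no momentum variable.

### 3.2 Staleness of Adaptive Sampling SGD

When $\tau>0$, a refresh still contracts $W$, provided the memory is short relative to the amplitude. Otherwise, we require a small step size. Thus, our results assume that
$$\tau e^{2\alpha}<1\qquad\text{or}\qquad\eta n\le c.\tag{1}$$
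The first alternative holds for every amplitude when $\tau=0$.

**Theorem 1.** *There are constants $c$ and $C$ with the following property. Suppose that $\eta\le c$, that $T\ge Cn\ln(e+\eta n)$, and that (1) holds. Then, for every dataset $S$, Algorithm 1 satisfies*
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\mathbb E\,\hat R_\Phi(h_t)-\min_{\mathcal H}\hat R_\Phi\le C\Big(\frac1{\eta T}+\eta+\eta^3n^2\Big)\tag{2}$$
*and*
$$\Delta(S)\le Cn\ln T\,\Big(1+\frac{\eta T}{\sqrt n}+\eta^{3/2}T\Big).\tag{3}$$

The first two terms of (2) form the classical bound for SGD. Staleness adds the third term and a burn-in of logarithmically many epochs. If $\tau e^{2\alpha}<1$, we can take $\eta=1/(\epsilon T)$ and use $n^{2/3}\epsilon^{-4/3}\le n+\epsilon^{-4}$. This gives accuracy $O(\epsilon)$ after $O(n\ln(e/\epsilon)+\epsilon^{-4})$ iterations.

One might expect Theorem 1 to hold for any scheme whose weights are about one epoch old. It does not. Consider the *epoch-refresh* variant, which resets every weight to $\varphi(F(h_t,z_j))$ at $t=0,n,2n,\dots$, and holds the weights fixed in between.

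**Proposition 1.** *Let $u(x)=x$, $\tau=0$ and $\alpha>0$, and let $n$ be even. There is a one-dimensional problem satisfying Assumption 1, and a dataset, on which the epoch-refresh variant has*
$$\mathbb E\,\hat R_\Phi(\bar h)-\min_{\mathcal H}\hat R_\Phi\ge c$$
*whenever $\eta n\ge C$, $\eta^2T\le c$ and $T\ge Cn$.*

For example, take $\eta=T^{-3/4}$ and $n\ln n\ll T\ll n^{4/3}$. The epoch-refresh variant has constant error, whereas Algorithm 1 has error $O(T^{-1/4})$.

## 4 Generalization Bounds

We now turn to performance on unseen data. As in [12], our bounds hold with high probability over the dataset and in expectation over the posterior. Proofs are deferred to Appendix B.

Our first bound charges a sampler for its total staleness, rather than for its divergence from uniform sampling. The reason is that, with current weights, the mean update is a subgradient step on $\hat R_\Phi$. Such steps are stable even though the weights are far from uniform.

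**Theorem 2.** *Run steps 1 and 2 of Algorithm 1 for $T\ge n$ iterations, with weights $q_t\in[1,\kappa]^n$ that may be any function of $S$ and $i_1,\dots,i_t$. Suppose that $\Delta(S)\le D$ for every $S$, where $D\ge\max\{n,T/n\}$. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\mathbb D^n$, every $t\le T$ satisfies*
$$G_t(S,\mathbb Q)\le C\eta\sqrt{\frac{TD}n}\,\ln^2\frac T\delta+C\sqrt{\frac{\ln(T/\delta)}n}.$$

Theorem 1 supplies $D=\tilde O(n)$, at which point the first term is $\tilde O(\eta\sqrt T)$. A term of this order already appears in the stability of uniform sampling [2]. Combining the two theorems gives our main result.

**Theorem 3.** *Suppose that $Cn\ln n\le T\le n^2$, that $\eta\le T^{-3/4}$, and that (1) holds. Then, for any $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim\mathbb D^n$, Algorithm 1 satisfies*
$$\max_{t\le T}G_t(S,\mathbb Q)\le C\Big(\eta\sqrt T+\frac1{\sqrt n}\Big)\ln^{5/2}\frac T\delta\tag{4}$$
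*and*
$$\mathbb E\,R_\Phi(\bar h)-\min_{\mathcal H}R_\Phi\le C\Big(\eta\sqrt T+\frac1{\eta T}\Big)\ln^{5/2}\frac T\delta.\tag{5}$$

With $\eta=T^{-3/4}$, both bounds are $\tilde O(T^{-1/4})$. This holds over the whole range of $T$ if $\tau e^{2\alpha}<1$. It holds for every amplitude and decay once $T\ge Cn^{4/3}$, since then $\eta n\le c$. In particular, every choice of $\alpha$ and $\tau$ attains $\tilde O(n^{-1/2})$ at $T=n^2$.

Vansover-Hager, Koren and Livni [19] showed that SGD with uniform sampling has worst-case excess risk $\Omega(\min\{1,\eta\sqrt T+1/(\eta T)\})$ after order $n\log n$ iterations. Since Theorem 3 includes the case $\alpha=0$, its dependence on $\eta$ and $T$ cannot be improved in general, except for logarithms. We do not claim a separate lower bound for each utility.

Finally, the tilt gives a mechanism by which adaptive sampling can improve out-of-sample accuracy.

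**Corollary 1.** *In the setting of Theorem 3, let $u(x)=x$ and $\lambda=\alpha/(1-\tau)>0$, and let $\epsilon$ denote the right-hand side of (5). Suppose some $h^\circ\in\mathcal H$ has $F(h^\circ,z)\le a$ almost surely. Then, with probability at least $1-\delta$ over $S$, every $b\in(a,1]$ satisfies*
$$\mathbb E\,\Pr_{z\sim\mathbb D}\{F(\bar h,z)\ge b\}\le e^{-\lambda(b-a)}+\epsilon/b.$$

To illustrate, take linear classification with $\|h\|\le1/2$, $\|x\|\le1$ and $F(h,(x,y))=\frac12-y\langle h,x\rangle$. Let $yx$ equal $(0.6,0.8)$ with probability $0.9$, and $(0.6,-0.8)$ otherwise. Uniform sampling converges to a hypothesis in the direction of the mean, $(0.6,0.64)$, whose error rate is $0.1$. Corollary 1 applies with $h^\circ=(\frac12,0)$, $a=0.2$ and $b=0.5$. It bounds the limiting error rate of adaptive sampling by $e^{-0.3\lambda}$. This resembles the effect of boosting [6] and of minimizing the maximal loss [17], with a single hypothesis as output.

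## 5 Conclusions and Future Work

We showed that SGD with stale, loss-based weights minimizes a tilted risk at the worst-case rate of multi-pass SGD with uniform sampling. The analysis uses an energy that is dissipated when weights are refreshed upon sampling, together with a generalization bound in terms of total staleness.

Several questions remain. We do not know whether a condition like $\tau e^{2\alpha}<1$ is necessary for large step sizes, or whether the term $\eta^3n^2$ in (2) is tight. Our constants depend on $\kappa$, and so can be exponential in the amplitude. Smooth objectives may permit the rate $n^{-1/2}$ with far fewer than $n^2$ iterations. Non-convex objectives, discontinuous utilities and adaptive step sizes, all of which appear in the experiments of [12], are outside our analysis.

## A Proofs from Section 3

### A.1 Properties of the Potentials

**Lemma 1.** *Let $V=B$, or let $V=W$ and assume $\tau e^{2\alpha}<1$. For all $q\in[1,\kappa]$ and $x,x'\in[0,1]$:*

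1. *$cB\le V\le CB$, and $|\Psi(q,x)-q|\le|\varphi(x)-q|\le C\sqrt{B(q,x)}$.*
2. *$|\partial_xV|\le C\sqrt B$, and both $\partial_xV$ and $\sqrt V$ are $C$-Lipschitz in $x$.*
3. *$V(\Psi(q,x'),x)\le(1-c)V(q,x)+C(x-x')^2$.*

*Proof.* The value $\Psi(q,x)$ lies between $q$ and $\varphi(x)$. The map $m\mapsto q^\tau m^{1-\tau}$ has derivative at least $(1-\tau)/\kappa$ on $[1,\kappa]$. Hence
$$\Psi(q,x)-q=\theta\,(\varphi(x)-q)\quad\text{for some }\theta\in[(1-\tau)/\kappa,\,1].\tag{6}$$
This gives $cB\le W\le CB$. Since $\varphi$ is monotone and Lipschitz, the integral defining $B(q,x)$ is at least $c(\varphi(x)-q)^2$. This proves part 1.

The derivatives $\partial_xB=\varphi(x)-q$ and $\partial_xW=q(\Psi(q,x)-q)$ are Lipschitz in $x$. By part 1, they are bounded in absolute value by $C\sqrt B$, and so by $C\sqrt V$. This proves part 2.

For part 3, we first show that $V(\Psi(q,x),x)\le\rho V(q,x)$ for a constant $\rho<1$. We have
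$$B(q,x)=\Phi(x)-qx+\max_{y\in[0,1]}\big(qy-\Phi(y)\big),$$
so $B$ is convex in $q$. It vanishes at $q=\varphi(x)$, so (6) gives the claim for $B$.

For $W$, put $\psi=\ln\varphi$, $l=\ln q$ and $l'=\ln\Psi(q,x)=l+(1-\tau)(\psi(x)-l)$. Then $|l'-l|\le\alpha$. Let $\psi(y)=l$, and choose $y'$ between $y$ and $x$ with $\psi(y')=l'$. The new integral runs from $y'$ to $x$, which is a subinterval of the old range. For $s$ in this subinterval,
$$|\psi(s)-l'|=|\psi(s)-l|-(1-\tau)|\psi(x)-l|\le\tau|\psi(s)-l|.$$
Let $m=(1-\tau)|\psi(s)-l|\le\alpha$, and compare the absolute values of the integrands.

- If $\psi(x)\ge l$, the old one is $e^{2l}(e^m-1)$. The new one is at most $e^{2l'}(e^{\tau m}-1)\le\tau e^{2\alpha}e^{2l}(e^m-1)$.
- If $\psi(x)<l$, the old one is $e^{2l}(1-e^{-m})$. The new one is at most $e^{2l}\tau m\le\tau e^{\alpha}e^{2l}(1-e^{-m})$.

Thus $\rho=\tau e^{2\alpha}$ suffices for $W$. Finally, two applications of part 2 give
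$$\sqrt{V(\Psi(q,x'),x)}\le\sqrt{\rho V(q,x)}+C|x-x'|.$$
Squaring and applying Young's inequality proves part 3. ∎

### A.2 Basic Inequalities

Write $f_j=F(\cdot,z_j)$. For a nonnegative weight vector $q$, let $F_q=\frac1n\sum_jq_jf_j$ and $\bar q=\frac1n\sum_jq_j$. For $q\in[1,\kappa]^n$, we overload the potentials by writing $V(q,h)=\frac1n\sum_jV(q_j,f_j(h))$. The formula for $B$ above shows that
$$F_q\ \text{ and }\ \hat R_\Phi-B(q,\cdot)\ \text{ differ by a constant on }\mathcal H.\tag{7}$$
Lemma 1 also gives
$$B(q,h)\le2B(q,h')+C\|h-h'\|^2.\tag{8}$$

Let $\mathbb E_t$ denote expectation given the first $t$ iterations, and put $\eta_t=\eta/\bar q_t\in[\eta/\kappa,\eta]$. Index $j$ is drawn next with probability $q_{t,j}/(n\bar q_t)\in[1/(\kappa n),\kappa/n]$. Since $\Pi$ is nonexpansive, any $y\in\mathcal H$ determined by the past satisfies
$$\mathbb E_t\|h_{t+1}-y\|^2\le\|h_t-y\|^2-2\eta_t\big(F_{q_t}(h_t)-F_{q_t}(y)\big)+\eta^2.\tag{9}$$

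We call $p$ a subgradient of $F_q$ at $v$ if $F_q(y)\ge F_q(v)+\langle p,y-v\rangle$ for all $y\in\mathcal H$. If $p'$ is likewise a subgradient of $F_{q'}$ at $v'$, adding the two inequalities gives
$$\langle p'-p,\,v'-v\rangle\ge\frac1n\sum_j(q_j'-q_j)\big(f_j(v')-f_j(v)\big).\tag{10}$$

For $a>0$, define
$$\operatorname{prox}_{a,q}(h)=\arg\min_{v\in\mathcal H}\Big\{F_q(v)+\frac{\|v-h\|^2}{2a}\Big\}.$$
If $v$ is this minimizer, then $p=(h-v)/a$ is a subgradient of $F_q$ at $v$. For $h\in\mathcal H$, it follows that $a\|p\|^2\le F_q(h)-F_q(v)$. In particular, $\|p\|\le\kappa$ when $q\in[1,\kappa]^n$.

For the analysis, we let the algorithm run forever. We use the notation
$$\mu=\eta n,\qquad\nu=\eta^2n(1+\mu),\qquad r=\min\{\mu,r_0\},$$
where $r_0\in(0,1]$ is a constant to be chosen, and
$$b_t=\mathbb E\,B(q_t,h_t),\qquad\pi_t=r^{-2}\,\mathbb E\|h_t-\operatorname{prox}_{r,q_t}(h_t)\|^2.$$

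### A.3 The Energy Inequality

The next lemma bounds the staleness accumulated over $\Lambda$ epochs. It is essential that its leading constants do not depend on $\Lambda$. Constants that may depend on $\Lambda$ are written $C_\Lambda$.

**Lemma 2.** *Let $\Lambda\ge1$ be an integer, let $N=\Lambda n$, and let $r_0$ be sufficiently small in terms of $\Lambda$. Suppose that $\eta\le c$, and that $\tau e^{2\alpha}<1$ or $\mu\le r_0$. Then, for every $t\ge0$,*
$$\frac1n\sum_{s=t}^{t+N-1}b_s\le Cb_t+C\frac r{r_0}\mu\pi_t+C_\Lambda\nu.\tag{11}$$

*Proof.* Condition on the first $t$ iterations, and relabel time so that the window starts at 0. We introduce a companion sequence that uses the algorithm's weights but takes full proximal steps:
$$v_0=\operatorname{prox}_{r,q_0}(h_0),\qquad v_{s+1}=\operatorname{prox}_{\eta_s,q_{s+1}}(v_s).$$
Let $p_0=(h_0-v_0)/r$ and $p_{s+1}=(v_s-v_{s+1})/\eta_s$. Each $p_s$ is a subgradient of $F_{q_s}$ at $v_s$, and $\|v_{s+1}-v_s\|\le\kappa\eta$. Put
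$$\beta_s=B(q_s,v_s),\qquad\varepsilon_s=\|h_s-v_s\|+\eta,\qquad K_s=\tfrac\mu2\|p_s\|^2.$$
When discussing a single iteration, we drop the subscript $s$ and mark time $s+1$ with a prime.

*Step 1: Tracking.* The subgradient inequality for $p'$ gives
$$\begin{aligned}\|v'-h\|^2&\le\|v-h\|^2-2\eta_s\big(F_{q'}(v')-F_{q'}(h)\big)\\&\le\|v-h\|^2-2\eta_s\big(F_q(v)-F_q(h)\big)+C\eta^2+\frac{C\eta}n\|v-h\|.\end{aligned}$$
The second line uses the fact that only one weight changes. Combine this with (9) for $y=v$, and with the identity
$$\|h'-v'\|^2=\|h'-v\|^2+\|v'-h\|^2-\|h-v\|^2-2\langle h'-h,v'-v\rangle.$$
The objective values cancel, leaving $\mathbb E_s\|h'-v'\|^2\le(1+1/n)\|h-v\|^2+C\eta^2$. Therefore
$$\max_{s\le N}\mathbb E\,\varepsilon_s^2\le C_\Lambda\big(r^2\|p_0\|^2+\eta^2n\big).\tag{12}$$

*Step 2: Kinetic energy.* Let $i$ be the sampled index, and let $a=q_i'-q_i$. Define
$$\zeta_j=\Psi(q_j,f_j(v))-q_j.$$
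Since $\|h'-v\|\le\varepsilon$, Lemma 1 and the Lipschitz continuity of $\Psi(q,\cdot)$ give
$$|a-\zeta_i|\le C\varepsilon,\qquad\mathbb E_s\,a^2\le C(\beta+\varepsilon^2).\tag{13}$$
Inequality (10) reads
$$\eta_s\langle p'-p,p'\rangle\le-\frac an\big(f_i(v')-f_i(v)\big).$$
Using $|f_i(v')-f_i(v)|\le\eta_s\|p'\|$ and $\frac12\|p'\|^2-\frac12\|p\|^2\le\langle p'-p,p'\rangle$, we obtain
$$\|p'\|\le\|p\|+\frac{|a|}n,\qquad K'-K\le-\bar q\,a\big(f_i(v')-f_i(v)\big).\tag{14}$$

The point $v'$ depends slightly on $i$. To remove this dependence, let $\tilde v=\operatorname{prox}_{\eta_s,q}(v)$ and $d_j=f_j(\tilde v)-f_j(v)$, which are determined by the past. Applying (10) to the pairs $(\tilde v,v')$ and $(v,\tilde v)$ gives
$$\|\tilde v-v'\|\le\frac{\eta|a|}n,\qquad|d_j|\le\|\tilde v-v\|\le\eta\|p\|.\tag{15}$$
Since $i=j$ with probability $q_j/(n\bar q)$, inequalities (13)–(15) imply
$$\mathbb E_sK'-K\le-\frac1n\sum_jq_j\zeta_jd_j+C\eta\varepsilon\|p\|+\frac{C\eta}n(\beta+\varepsilon^2).\tag{16}$$

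*Step 3: Potential energy.* Let $V$ be as in Lemma 1. First move $v$ to $v'$, holding the weights fixed. By Lemma 1 and (15),
$$V(q,v')-V(q,v)\le\frac1n\sum_j\partial_xV(q_j,f_j(v))\,d_j+\frac{C\eta|a|}n\sqrt\beta+C\eta^2.$$
Next refresh weight $i$. Since $\|h'-v'\|\le C\varepsilon$ and $\|v'-v\|\le C\varepsilon$, Lemma 1 gives
$$V(q',v')-V(q,v')\le\frac1n\Big(-cB(q_i,f_i(v))+C\varepsilon^2\Big).$$
Take conditional expectations, and use (13) and $\eta\le c$. Then
$$\mathbb E_sV(q',v')-V(q,v)\le\frac1n\sum_j\partial_xV(q_j,f_j(v))\,d_j-\frac cn\beta+\frac Cn\varepsilon^2+C\eta^2.\tag{17}$$
It remains to bound $X=\frac1n\sum_{s<N}\mathbb E\,\beta_s$.

*Step 4: The case $\mu>r_0$.* Here $\tau e^{2\alpha}<1$, so we may take $V=W$. Since $\partial_xW(q_j,f_j(v))=q_j\zeta_j$, the sums in (16) and (17) cancel. Moreover, Young's inequality gives
$$C\eta\varepsilon\|p\|\le\frac KN+\frac{C_\Lambda\mu\varepsilon^2}n.$$
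For $\eta\le c$, the energy $\mathcal E=K+W(q,v)\ge0$ therefore satisfies
$$\mathbb E_s\mathcal E'\le\Big(1+\frac1N\Big)\mathcal E-\frac cn\beta+\frac{C_\Lambda(1+\mu)}n\varepsilon^2+C\eta^2.$$
Divide by $(1+1/N)^{s+1}\in[1,e]$, sum over $s<N$, and apply (12). This yields
$$X\le C\big(\beta_0+\mu\|p_0\|^2\big)+C_\Lambda(1+\mu)r^2\|p_0\|^2+C_\Lambda\nu.$$
In this case $r=r_0$, and $(1+\mu)r^2\le2r_0\mu$. For sufficiently small $r_0$, we conclude that
$$X\le C\beta_0+C\frac r{r_0}\mu\|p_0\|^2+C_\Lambda\nu.\tag{18}$$

*Step 5: The case $\mu\le r_0$.* Take $V=B$. By (15), the first term on the right of (17) is at most $C\eta\|p\|\sqrt\beta$. Young's inequality bounds this by half of the dissipation term in (17), plus $C\mu^2\|p\|^2/n$. Summing over $s<N$ and applying (12) gives
$$X\le C\beta_0+C_\Lambda\Big(\mu^2\max_{s<N}\mathbb E\|p_s\|^2+r^2\|p_0\|^2+\nu\Big).$$
By (13), (14) and Cauchy–Schwarz,
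$$\max_{s<N}\mathbb E\|p_s\|^2\le2\|p_0\|^2+C_\Lambda\Big(X+\max_{s<N}\mathbb E\,\varepsilon_s^2\Big).$$
For small $r_0$, the resulting term $C_\Lambda\mu^2X$ is at most $X/2$. Also, $r=\mu$, so $C_\Lambda\mu^2\le(r/r_0)\mu$ for small $r_0$. Thus (18) holds in this case too.

*Step 6: Returning to the algorithm.* By (8),
$$B(q_s,h_s)\le2\beta_s+C\varepsilon_s^2,\qquad\beta_0\le2B(q_0,h_0)+Cr^2\|p_0\|^2.$$
By (12), the additional terms total at most $C_\Lambda(r^2\|p_0\|^2+\nu)$. For small $r_0$, we have $C_\Lambda r^2\le(r/r_0)\mu$. Taking expectations over the conditioning proves (11). ∎

### A.4 Proof of Theorem 1

Let $\hat h$ minimize $\hat R_\Phi$, and put
$$g_t=\mathbb E\,\hat R_\Phi(h_t)-\hat R_\Phi(\hat h),\qquad\rho_t=\mathbb E\|h_t-\hat h\|^2.$$
Then $b_t,g_t\in[0,\kappa]$ and $\rho_t\in[0,1]$. By (7),
$$F_{q_t}(h_t)-F_{q_t}(\hat h)\ge\hat R_\Phi(h_t)-\hat R_\Phi(\hat h)-B(q_t,h_t).$$
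Hence (9) gives
$$g_t\le\frac\kappa{2\eta}(\rho_t-\rho_{t+1})+\kappa b_t+\frac{\kappa\eta}2.\tag{19}$$

*Bounding $\pi_t$.* We use a Moreau envelope, following Davis and Drusvyatskiy [4]. Define
$$\mathcal L_t=\min_{v\in\mathcal H}\Big\{\hat R_\Phi(v)-B(q_t,v)+\frac{\|v-h_t\|^2}{2r}\Big\}-\hat R_\Phi(\hat h),\qquad\ell_t=\mathbb E\,\mathcal L_t.$$
By (7), the minimizer is $v=\operatorname{prox}_{r,q_t}(h_t)$. We have
$$-2b_t\le\ell_t\le g_t.\tag{20}$$
The upper bound follows by substituting $h_t$ for $v$. The lower bound follows from (8) when $r_0$ is small.

Let $p=(h_t-v)/r$, and use the same $v$ as a candidate in $\mathcal L_{t+1}$. A refresh decreases $B(q_t,v)$ by at most $\kappa B(q_t,v)/n$ in conditional expectation. Also, $F_{q_t}(h_t)-F_{q_t}(v)\ge r\|p\|^2$. Thus (8) and (9) give
$$\mathbb E_t\mathcal L_{t+1}-\mathcal L_t\le\frac Cn\big(B(q_t,h_t)+r^2\|p\|^2\big)-\frac\eta\kappa\|p\|^2+\frac{\eta^2}{2r}.$$
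Since $r^2/n\le r_0\eta$, a small $r_0$ ensures that
$$\mu\pi_t\le2\kappa n(\ell_t-\ell_{t+1})+Cb_t+\frac{C\eta^2n}r.$$
Substitute this into (11), regarding $r_0$ as a function of $\Lambda$. We obtain
$$\frac1n\sum_{s=t}^{t+N-1}b_s\le Cb_t+C_1\frac r{r_0}\,n(\ell_t-\ell_{t+1})+C_\Lambda\nu,\tag{21}$$
where $C$ and $C_1$ do not depend on $\Lambda$ or $t$.

*A weighted sum.* Let $t_0=\lceil N\ln(e+\mu)\rceil$. The hypothesis on $T$ lets us assume $T\ge4t_0$. Define
$$\omega_t=\begin{cases}e^{(t-t_0)/N},&0\le t\le t_0,\\1+(t-t_0)/N,&t_0\le t\le T,\\\omega_Te^{-(t-T)/T},&t\ge T,\end{cases}\qquad Y=\sum_{t\ge0}\omega_tb_t<\infty.$$
These coefficients satisfy
$$|\ln\omega_{t+1}-\ln\omega_t|\le\frac1N,\qquad n\omega_0\le\min\Big\{n,\frac1\eta\Big\},\qquad\sum_{t\ge0}\omega_t\le\frac{CT^2}n.$$
Multiply (21) by $\omega_t$ and sum over $t\ge0$. Each $b_s$ with $s\ge N-1$ occurs in $N$ windows, and the coefficients vary by a factor of at most $e$ within a window. The left-hand side is therefore at least
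$$\frac\Lambda eY-C_\Lambda n\omega_0.$$

For the right-hand side, let $a_t=\omega_t-\omega_{t-1}$. For $1\le t\le T$, these increments are nonnegative and nondecreasing, with $a_t\le\min\{1,\omega_t\}/N$. For $t>T$, they lie in $[-2\omega_t/N,0]$. Summation by parts and (20) give
$$\sum_{t\ge0}\omega_t(\ell_t-\ell_{t+1})\le\kappa\omega_0+\sum_{t=1}^Ta_tg_t+\frac{4Y}N.$$
Monotonicity of the increments gives $\sum_{t=1}^Ta_t(\rho_t-\rho_{t+1})\le a_T\le1/N$. So, by (19),
$$\sum_{t=1}^Ta_tg_t\le\frac CN\Big(\frac1\eta+Y+\eta T\Big).$$
Since $n/N\le1$ and $r/r_0\le1$, we arrive at
$$\frac\Lambda eY\le C_2Y+C_\Lambda\Big[n\omega_0+\min\{1,\mu\}\Big(\frac1\eta+\eta T\Big)+\frac{\nu T^2}n\Big],$$
where $C_2$ does not depend on $\Lambda$.

Now fix $\Lambda=\lceil2eC_2\rceil$. This also fixes $r_0$, and we take the constant in (1) to be at most $r_0$. Using $\mu\eta T\le\nu T^2/n$, we conclude that
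$$Y\le C\Big(\min\Big\{n,\frac1\eta\Big\}+\frac{\nu T^2}n\Big).\tag{22}$$

*The two bounds.* For $t\in\mathcal T$, we have $\omega_t\ge T/(4N)$. Hence
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}b_t\le\frac{CnY}{T^2}\le C\Big(\frac1{\eta T}+\nu\Big).$$
Averaging (19) over $\mathcal T$, and using $\eta^2n\le\eta+\eta^3n^2$, proves (2).

By Lemma 1, $\Delta(S)\le C\sum_{t<T}\sqrt{b_t}$. Since $\sum_{t=t_0}^T1/\omega_t\le Cn\ln T$, Cauchy–Schwarz and (22) give
$$\Delta(S)\le Ct_0+C\sqrt{Yn\ln T}\le C\big(n+T\sqrt\nu\big)\ln T.$$
Finally, $\sqrt\nu\le\eta\sqrt n+\eta^{3/2}n$, which proves (3). ∎

### A.5 Proof of Proposition 1

Let $\mathcal H=[\frac14,1]$ and $h_0=1$. Let half of the examples have objective $h$, and the rest have objective $1-h$. Then $\hat R_\Phi$ is strictly convex, with minimizer $\frac12$.

In an epoch that starts at the point $a$, the sampled gradients are independent signs with mean $\tanh(\alpha(a-\frac12))$. Within that epoch, let $y_t$ be the path that starts at $a$ and takes projected steps along this mean. Since projection is nonexpansive, $\mathbb E(h_t-y_t)^2\le\eta^2n$ throughout the epoch, conditionally on its start.

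Suppose $|a-\frac12|\ge\frac18$. For $\eta n\ge C$, the path $y_t$ reaches the endpoint on the opposite side of $\frac12$ within $n/100$ iterations, and stays there. Both endpoints are at distance at least $\frac14$ from $\frac12$. By Chebyshev's inequality, the next epoch starts on that opposite side, at distance at least $\frac18$ from $\frac12$, except with probability $64\eta^2n$.

By a union bound, this alternation persists through time $T$ with probability at least $1-64\eta^2T\ge\frac34$. On that event, for $T\ge Cn$, the average $\bar y$ of $y_t$ over $\mathcal T$ is at least $\frac58-\frac1{32}$. Markov's inequality gives
$$\Pr\{|\bar h-\bar y|>\tfrac1{32}\}\le32\eta\sqrt n\le\tfrac14.$$
So $\bar h\ge\frac9{16}$ with probability at least $\frac12$. The expected excess is at least $\frac12\big(\hat R_\Phi(\frac9{16})-\hat R_\Phi(\frac12)\big)$, a positive constant. ∎

## B Proofs from Section 4

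### B.1 Proof of Theorem 2

We approximate the algorithm by full-batch descent on $\hat R_\Phi$, interrupted by a small number of corrections. The argument combines Maurey's sampling method [15], sample compression [11] and chaining on a randomly held-out subset. Random subsets have also been used in information-theoretic bounds [14]. We need one published generalization bound.

**Lemma 3** ([3, Corollary 8]). *Suppose a deterministic algorithm has loss in $[0,1]$, and replacing one training example changes its loss at any point by at most $\beta$. Then, with probability at least $1-\delta$, its output satisfies*
$$R-\hat R\le C\beta\ln n\,\ln\frac e\delta+C\sqrt{\frac{\ln(e/\delta)}n}.$$

Since $\Delta(S)\le\kappa T$ always holds, we may assume $D\le\kappa T$. Put
$$\gamma=\frac{\eta T}n,\qquad\sigma=\eta\sqrt{\frac{TD}n},\qquad m=\Big\lceil\frac{Dn}{\kappa T}\Big\rceil,\qquad\iota=\ln\frac T\delta.$$
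The assumptions on $D$ imply
$$1\le m\le n,\qquad\eta^2T\le\sigma^2,\qquad\gamma^2m\le2\sigma^2.\tag{23}$$

*Step 1: A random mask.* Independently of the data and the algorithm, choose a uniformly random set $I$ of $m$ indices. For $s=1,\dots,T$, put $M_{s,j}=1$ if $j\notin I$. For $j\in I$, let the $M_{s,j}$ be independent, equal to $2T$ with probability $1/(2T)$ and to 0 otherwise.

Let $J$ be the set of indices whose entries are all zero. Then $|J|\le m$, and each index belongs to $J$ with probability
$$\theta=\frac mn\Big(1-\frac1{2T}\Big)^T\ge\frac m{2n}.$$
Define
$$\Gamma(y)=\frac1{\theta n}\sum_{j\in J}\big(R(y)-L(y,z_j)\big).$$
This function is 4-Lipschitz, and $|\Gamma|\le2$. Given $S$, if $y$ is independent of the mask, then $\mathbb E\,\Gamma(y)=\mathbb E[R(y)-\hat R(y)]$.

*Step 2: Programs.* A *program* is a word of length at most $T$. Each letter is either a star or a *correction*, $(j,\pm)$. For $k=0,\dots,k_*$, where $k_*=\lceil2\log_2n\rceil$, let $\xi_k=2^{k+1}\kappa\gamma$. To run a program at level $k$, start from $y=h_0$ and read the letters in order. The $s$-th star performs
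$$y\leftarrow\Pi\Big(y-\frac{2\eta}n\sum_jM_{s,j}\,\varphi(f_j(y))\nabla f_j(y)\Big),$$
and the correction $(j,\pm)$ performs $y\leftarrow\Pi(y\mp\xi_k\nabla f_j(y))$.

Fix the mask, and fix two programs with $a\ge1$ corrections between them. Let $y$ and $y'$ be their outputs at levels $k$ and $k+1$. These outputs do not depend on the examples in $J$, except for those named in a correction.

There are at most $\min\{a,m\}\le\sqrt{am}$ such named examples, and each contributes at most $2\|y-y'\|$ to $\theta n(\Gamma(y)-\Gamma(y'))$. Condition on these examples and on those outside $J$. The remaining contributions are independent and centered, each with range at most $2\|y-y'\|$.

There are at most $(a+1)(T+1)^2(2nT)^a$ such pairs of programs. Apply Hoeffding's inequality, with a union bound over the pairs, $a$ and $k$. With probability at least $1-\delta/(2n)$ over $S$, all of them satisfy
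$$\Gamma(y)-\Gamma(y')\le C\|y-y'\|\sqrt{\frac{a\iota}m}.\tag{24}$$
The inequality also holds when $a=0$ and the programs have equally many stars, since then $y=y'$.

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ over $S$, the masks for which (24) fails have probability at most $1/n$. Fix such a dataset, and fix $t\le T$.

*Step 3: Encoding the run.* We build one random program per level, using fresh coins that are independent of the mask. For each $l=0,\dots,t-1$, let
$$e_{l,j}=q_{l,j}-\varphi(f_j(h_l)).$$
With probability $1/(2\bar q_l)$, append a star to every program. On the complementary event, append at most one correction to each program, so that level $k$ receives $(j,\operatorname{sign}e_{l,j})$ with overall probability
$$\frac{\eta|e_{l,j}|}{n\bar q_l\xi_k}.$$
These probabilities sum to at most $\frac12$, because $\xi_k\ge2\kappa\eta$.

Let $a_k$ be the number of corrections at level $k$, and let $y_k$ be the output. We claim that
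$$\mathbb E\,a_k\le2^{-k}m,\qquad\mathbb E\|y_k-h_t\|^2\le C2^k\sigma^2.\tag{25}$$
The first bound follows from $\mathbb E\,a_k\le\eta D/\xi_k$.

For the second, condition on $I$ and run the program alongside the algorithm, revealing each row of the mask when it is used. If the program is at $y$ at time $l$, the conditional mean of its step, before projection, is
$$-\frac{\eta_l}n\sum_j\tilde q_j\nabla f_j(y),\qquad\text{where }\ \tilde q_j=q_{l,j}+\varphi(f_j(y))-\varphi(f_j(h_l)).$$
Since $q_{l,j}\ge1$ and $\varphi$ is Lipschitz, there is a constant $c_0\in(0,1]$ such that $\tilde q\ge0$ whenever $\|y-h_l\|\le c_0$. In that case, (10) and the monotonicity of $\varphi$ give
$$\Big\langle\frac1n\sum_j\big(\tilde q_j\nabla f_j(y)-q_{l,j}\nabla f_j(h_l)\big),\ y-h_l\Big\rangle\ge0.$$
The expected squared distance therefore grows only through the second moments of the two steps. These are at most
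$$C\Big(\eta^2+\frac{\eta^2Tm}{n^2}+\frac{\eta\xi_k}n\sum_j|e_{l,j}|\Big).$$
Stop the two processes when their distance first exceeds $c_0$. By summation and (23), the expected squared distance of the stopped processes is at most
$$C\big(\eta^2T+\gamma^2m+\eta\xi_kD\big)\le C2^k\sigma^2.$$
As $\mathcal H$ has diameter at most 1, the actual distance at time $t$ is at most $1/c_0$ times the stopped distance. This proves (25).

*Step 4: Chaining.* All programs have the same number of stars. By (24), (25) and Cauchy–Schwarz,
$$\mathbb E\big[\Gamma(y_0)-\Gamma(y_{k_*})\big]\le\frac4n+C\sum_{k<k_*}\sqrt{2^k\sigma^2\cdot\frac{2^{-k}m\,\iota}m}\le\frac4n+C\sigma k_*\sqrt\iota.$$
Also, $G_t(S,\mathbb Q)=\mathbb E\,\Gamma(h_t)\le\mathbb E\,\Gamma(y_0)+C\sigma$.

Let $s_*$ be the number of stars, which is independent of the mask. Let $y^\circ_s$ be the output of the program with $s$ stars and no corrections. By (25), $y_{k_*}=y^\circ_{s_*}$ except with probability $1/n$. Therefore
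$$G_t(S,\mathbb Q)\le\mathbb E\,\Gamma(y^\circ_{s_*})+C\sigma\iota^{3/2}+\frac8n.\tag{26}$$

*Step 5: The uncorrected path.* Let $x_s$ be the output of $s$ stars when every mask entry is replaced by 1. This is full-batch subgradient descent on $\hat R_\Phi$.

Given $I$, the mask entries are independent with mean 1. Moreover, each map $y\mapsto\varphi(f_j(y))\nabla f_j(y)$ is monotone, being a subgradient of the convex function $\Phi\circ f_j$. The second-moment calculation from Step 3 thus gives
$$\mathbb E\|y^\circ_s-x_s\|^2\le C(\eta^2T+\gamma^2m)\le C\sigma^2$$
for each $s\le T$. Since $s_*$ is independent of the mask,
$$\mathbb E\,\Gamma(y^\circ_{s_*})\le\max_{s\le T}\big(R(x_s)-\hat R(x_s)\big)+C\sigma.\tag{27}$$

Finally, $x_s$ is uniformly stable, by the argument of [2]. Let $d_s$ be the distance between its values on two datasets that differ in one example. Monotonicity of the $n-1$ shared terms gives
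$$d_{s+1}^2\le d_s^2+\frac{C\eta}nd_s+C\eta^2.$$
Summing, we find that $\max_{s\le T}d_s\le C(\gamma+\eta\sqrt T)\le C\sigma$. By Lemma 3 and a union bound over $s$, with probability at least $1-\delta/2$ over $S$, the maximum in (27) is at most $C\sigma\iota^2+C\sqrt{\iota/n}$.

Neither of the two events on $S$ depends on $t$. Combining (26) and (27) completes the proof. ∎

### B.2 Proof of Theorem 3

For sufficiently large $C$, the hypotheses imply those of Theorem 1. Since $\eta\le T^{-3/4}$ and $T\le n^2$, we have $\eta T/\sqrt n\le1$ and $\eta^{3/2}T\le1$. Thus (3) gives $\Delta(S)\le Cn\ln T$ for every $S$. Also, $T/n\le n$. Theorem 2, with $D=Cn\ln T$ and confidence parameter $\delta/3$, proves (4).

For (5), apply the same bound to the loss $\Phi(F(h,z))/\kappa$, which is 1-Lipschitz and takes values in $[0,1]$. Let $h^\star$ minimize $R_\Phi$. By Hoeffding's inequality, with probability at least $1-\delta/3$,
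$$\min_{\mathcal H}\hat R_\Phi\le\hat R_\Phi(h^\star)\le R_\Phi(h^\star)+C\sqrt{\frac{\ln(3/\delta)}n}.$$
On the intersection of these three events, Jensen's inequality and (2) give
$$\mathbb E\,R_\Phi(\bar h)-R_\Phi(h^\star)\le C\Big(\frac1{\eta T}+\eta+\eta^3n^2\Big)+C\Big(\eta\sqrt T+\frac1{\sqrt n}\Big)\ln^{5/2}\frac T\delta.$$
Since $n\le T$ and $\eta^2\le T^{-3/2}$, we have $\eta+\eta^3n^2\le2\eta\sqrt T$. Since $T\le n^2$, we have $n^{-1/2}\le T^{-1/4}\le\eta\sqrt T+1/(\eta T)$. This proves (5). ∎

### B.3 Proof of Corollary 1

Here $\Phi(x)=(e^{\lambda x}-1)/\lambda$ and $\min_{\mathcal H}R_\Phi\le\Phi(a)$. By Markov's inequality and (5),
$$\mathbb E\,\Pr_{z\sim\mathbb D}\{F(\bar h,z)\ge b\}\le\frac{\Phi(a)+\epsilon}{\Phi(b)}.$$
The claim follows from $\Phi(a)/\Phi(b)\le e^{-\lambda(b-a)}$ and $\Phi(b)\ge b$. ∎
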